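# INEXACT INVERSE SUBSPACE ITERATION WITH TUNED PRECONDITIONING: TWO-SIDED BOUNDS ON THE NUMBER OF INNER ITERATIONS FOR NON-HERMITIAN PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robbé, Sadkane and Spence showed that a tuned preconditioner keeps the number of block-GMRES iterations bounded once inexact inverse subspace iteration is converging. We determine how large this number must be. Let $A\in\mathbb C^{n\times n}$ be any nonsingular matrix whose $p$ smallest eigenvalues are separated in modulus from the others, and let $\gamma<1$ bound the error of the preconditioner. We give an explicit resolvent norm $H$ with the following property. With $k$ inner iterations per outer step, the method converges locally for every such preconditioner if $\gamma^kH<1$, and it is unstable for some such preconditioner if $(1-\gamma)^2\gamma^kH>1$ and $k<n-p$. For $\gamma\le0.38$, at most one value $k<n-p$ is left undecided. We also bound the worst-case convergence factor from both sides, allowing the block size to exceed the number of wanted eigenvalues. For a least squares form of tuning, we prove convergence from distant starting subspaces without requiring a gap at the block size.

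**Key words.** Inverse subspace iteration, block-GMRES, tuned preconditioner, nonnormal matrices, stability radius.

**AMS subject classifications.** 65F10, 65F15

## 1. Introduction

The invariant subspace $\mathcal V$ belonging to the $p$ eigenvalues of smallest modulus of a nonsingular matrix $A\in\mathbb C^{n\times n}$ can be computed by repeatedly solving

$$AY_i=X_i,\qquad X_i\in\mathbb C^{n\times p},\tag{1.1}$$

and orthonormalizing $Y_i$ into $X_{i+1}$. For large $n$ one solves (1.1) by a preconditioned iterative method, and the cost is governed by the number of inner iterations.

Robbé, Sadkane and Spence [14] modify a preconditioner $P$ by a matrix of rank at most $p$, so that it agrees with $A$ on the columns of $X_i$. Their main result [14, Thm. 4.5] states that block-GMRES then meets a tolerance proportional to the eigenvalue residual in a number of iterations bounded independently of $i$. It assumes that the outer iteration converges and is already close to its limit, and that $\mathcal V$ is a simple invariant subspace of the limiting preconditioned matrix. It does not say how many inner iterations are needed for convergence.

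Our first aim is to answer this question for each individual matrix $A$. Order the eigenvalues by increasing modulus, assume $|\lambda_p|<|\lambda_{p+1}|$, and let $T$ be the trailing block of a Schur form, with eigenvalues $\lambda_{p+1},\dots,\lambda_n$. The decisive quantity is

$$H=\max_{1\le j\le p}\ \max_{|\zeta|=|\lambda_j|}\big\|(T-\lambda_jI)(T-\zeta I)^{-1}\big\|.\tag{1.2}$$

Consider the preconditioners with error at most $\gamma<1$, in the sense of Section 2.1, and perform $k$ inner iterations at every outer step. We show that

$$k>\frac{\log H}{\log(1/\gamma)}\ \text{ suffices for all of them,}\qquad k<\frac{\log\big((1-\gamma)^2H\big)}{\log(1/\gamma)}\ \text{ fails for one of them.}\tag{1.3}$$

The first statement is local convergence. The second is instability of $\mathcal V$, and requires $k<n-p$. Both concern block-GMRES itself, with the tuning of [14], and $A$ may be defective.

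Our second aim is to treat the case where only $q\le p$ eigenvalues are wanted. In [14] the factor $|\lambda_q/\lambda_{p+1}|$ is obtained for exact solves only. We bound the worst-case factor for $k$ inner iterations from both sides, and for a least squares form of tuning we give nonlocal results which need no gap at $p$.

Bounded inner iteration counts also arise from warm starts, as in Golub and Ye [7] and Ye and Zhang [16]. Tuning is due to Freitag and Spence [6]. Xue and Elman [15] extended [14] to matrix pencils and showed that tuning is needed only in the first inner iteration. Further tuned preconditioners were analysed by Nasser and Sadkane [13]. Freitag, Kürschner and Pestana [5] sharpened the block-GMRES bounds for diagonalizable matrices. For Hermitian positive definite problems, the sharp factor of preconditioned inverse iteration was found by Knyazev and Neymeyr [12], and estimates which benefit from a larger block go back to Bramble, Pasciak and Knyazev [2]. Inexact symmetric subspace iteration from random starts is studied in [10, 1].

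Section 2 presents the algorithm and notation. Section 3 describes the block-GMRES residual and gives an explicit form of [14, Thm. 4.5]. Section 4 proves the main result, Theorem 4.7. Distant and random starting subspaces are treated in Section 5, and Section 6 contains two examples.

The main difference from [5, 7, 13, 14, 15, 16] is that the sufficient number of inner iterations comes with a lower bound which matches it, for every matrix, up to an additive constant depending only on $\gamma$. To our knowledge no such result was available for non-Hermitian matrices. We use two classical tools: spectral value sets and stability radii [11], and the Lyapunov–Perron method [3]. Lemma 4.4 is in the tradition of constructions with prescribed GMRES behaviour [8, 9].

## 2. Inexact inverse subspace iteration

Let $X\in\mathbb C^{n\times p}$ have orthonormal columns and range $\mathcal X=\mathcal R(X)$. A nonsingular matrix $\mathbf P$ is *tuned* to $\mathcal X$ if $\mathbf PX=AX$. We consider two rules for tuning a nonsingular preconditioner $P$:

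$$\mathbf P(\mathcal X)=AXX^*+P(I-XX^*),\tag{2.1}$$

$$\mathbf P(\mathcal X)^{-1}=X(AX)^\dagger+P^{-1}\big(I-AX(AX)^\dagger\big).\tag{2.2}$$

Rule (2.1) is that of [14]. The least squares rule (2.2) is the multisecant form of Broyden's second update; see [4]. Both depend only on $\mathcal X$, and do so smoothly.

**ALGORITHM 1** (Tuned subspace iteration with $k$ inner iterations).
*Given $k\ge1$, $P$, and $X_0\in\mathbb C^{n\times p}$ with $X_0^*X_0=I$. For $i=0,1,\dots$*

1. *Set $\mathbf P_i=\mathbf P(\mathcal X_i)$.*
2. *Apply $k$ iterations of block-GMRES, starting from zero, to $A\mathbf P_i^{-1}\widetilde Y=X_i$, and set $Y_i=\mathbf P_i^{-1}\widetilde Y$.*
3. *Orthonormalize the columns of $Y_i$ into $X_{i+1}$.*

Arithmetic is exact. With $G=A\mathbf P_i^{-1}$, step 2 minimizes $\|X_i-G\widetilde Y\|_F$ over the matrices with columns in $\mathcal K=\mathcal R(X_i,GX_i,\dots,G^{k-1}X_i)$. Hence

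$$X_i-AY_i=(I-\Pi_{G\mathcal K})X_i,\tag{2.3}$$

where $\Pi_{\mathcal M}$ denotes the orthogonal projector onto $\mathcal M$. In particular, $\mathcal X_{i+1}$ depends only on $\mathcal X_i$.

### 2.1. Notation and preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. Let $0<|\lambda_1|\le\dots\le|\lambda_n|$ and $1\le q\le p<n$. We fix a Schur decomposition with the eigenvalues in this order,

$$A=\begin{pmatrix}V&V_\perp\end{pmatrix}\begin{pmatrix}L&T_{12}\\0&T\end{pmatrix}\begin{pmatrix}V&V_\perp\end{pmatrix}^*,\qquad L\in\mathbb C^{p\times p}.$$

Let $U$ consist of the first $q$ columns of $V$, so that $AU=U\Lambda$ with $\Lambda\in\mathbb C^{q\times q}$. Put $\mathcal V=\mathcal R(V)$, $\mathcal U=\mathcal R(U)$ and $\sin\angle(\mathcal U,\mathcal X)=\|(I-\Pi_{\mathcal X})U\|$.

We call $\mathcal V$ *asymptotically stable* if iterates starting sufficiently near $\mathcal V$ are well defined, stay as near as we please, and converge to $\mathcal V$. We call it *unstable* if some neighbourhood of $\mathcal V$ is left by iterates starting arbitrarily near $\mathcal V$.

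Write $G(\mathcal X)=A\mathbf P(\mathcal X)^{-1}$. If the ideal preconditioner $\mathbf P(\mathcal V)$ is nonsingular, then $G(\mathcal V)V=V$, and we set $K=V_\perp^*G(\mathcal V)V_\perp$. Explicitly,

$$K=T(V_\perp^*PV_\perp)^{-1}\ \text{ for (2.1)},\qquad K=V_\perp^*AP^{-1}V_\perp\ \text{ for (2.2)}.$$

Let $\mathcal Q_k$ be the set of polynomials $\psi$ of degree at most $k$ with $\psi(0)=1$ and $\psi(1)=0$, and define

$$\eta_k=\min_{\psi\in\mathcal Q_k}\|\psi(K)\|\le\|I-K\|^k.$$

We say that $P$ is *$\gamma$-accurate* if $\mathbf P(\mathcal V)$ is nonsingular and $\|I-K\|\le\gamma$. A scalar multiple of $P$ is $\gamma$-accurate for some $\gamma<1$ exactly when $K$ is defined and its numerical range excludes $0$.

We shall use Green's functions of linear recurrences. If a matrix $B$ has no eigenvalue on the circle $|z|=\beta$, put

$$\mathcal G_l=\frac1{2\pi\mathrm i}\oint_{|z|=\beta}z^l(zI-B)^{-1}dz\quad(l\in\mathbb Z),\qquad(\mathcal G*f)_i=\sum_l\mathcal G_{i-l-1}f_l.\tag{2.4}$$

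If $\mathcal P$ is the spectral projector for the eigenvalues outside the circle, then $\mathcal G_l=B^l(I-\mathcal P)$ for $l\ge0$. For $l<0$ we have $\mathcal G_l=-B^l\mathcal P$, the inverse being taken on $\mathcal R(\mathcal P)$.

Moreover, $\sum_l\beta^{-l}\|\mathcal G_l\|<\infty$, and $y=\mathcal G*f$ solves $y_{i+1}=By_i+f_i$. By Parseval's identity, for any matrix $D$ the map $f\mapsto D(\mathcal G*f)$ has norm at most $\max_{|z|=\beta}\|D(zI-B)^{-1}\|$ with respect to $(\sum_i\beta^{-2i}\|f_i\|^2)^{1/2}$.

## 3. The residual of tuned block-GMRES

The first result concerns a single outer step, at an arbitrary subspace $\mathcal X$.

**PROPOSITION 3.1.** *Let $\mathbf P$ be tuned to $\mathcal X$, let $G=A\mathbf P^{-1}$, and let $Y$ be the result of step 2. For every $\psi\in\mathcal Q_k$ there is a matrix $F$ such that*

$$AY=(I-F)X,\qquad FAX=0,\tag{3.1}$$

*and $\|F\|\le\|(I-\Pi_{G\mathcal X})\psi(G)\|$. Furthermore, with $R=AX-X(X^*AX)$,*

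$$\|X-AY\|\le\|F\|\,\|A^{-1}\|\,\|R\|.\tag{3.2}$$

*Proof.* Take $F=(I-\Pi_{G\mathcal K})\psi(G)$. Since $\psi(0)=1$, the columns of $X-\psi(G)X$ lie in $G\mathcal K$, and (2.3) gives $X-AY=FX$. Tuning means $GAX=AX$, so $\psi(G)AX=\psi(1)AX=0$. The bound on $\|F\|$ follows from $G\mathcal X\subset G\mathcal K$.

Finally, $FX=F(I-\Pi_{A\mathcal X})X$. As $\mathcal X$ and $A\mathcal X$ have equal dimensions,

$$\|(I-\Pi_{A\mathcal X})X\|=\|(I-XX^*)AX(X^*A^*AX)^{-1/2}\|\le\|R\|\,\|A^{-1}\|.\qquad\square$$

If $\|F\|<1$, then $Y$ has full rank and step 3 is well defined.

**COROLLARY 3.2.**

1. *For either rule, if $\mathbf P(\mathcal V)$ is nonsingular, then (3.1) holds with $\|F\|\le\eta_k+o(1)$ as $\mathcal X\to\mathcal V$.*
2. *For rule (2.2), if $\|I-AP^{-1}\|\le\gamma<1$, then for every $\mathcal X$ the tuned preconditioner is nonsingular and (3.1) holds with $\|F\|\le\gamma^k$.*

*Proof.* 1) Let $\psi$ attain $\eta_k$. As $\mathcal X\to\mathcal V$, we have $G\to G(\mathcal V)$ and $G\mathcal X\to\mathcal V$. The bound of Proposition 3.1 therefore tends to $\|V_\perp^*\psi(G(\mathcal V))\|=\|\psi(K)V_\perp^*\|=\eta_k$.

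2) Here $I-G=(I-AP^{-1})(I-\Pi_{A\mathcal X})$. Take $\psi(z)=(1-z)^k$. $\square$

By (3.2), the stopping criterion $\|X_i-AY_i\|\le\delta\|R_i\|$ of [14] is met near $\mathcal V$ as soon as $\eta_k\|A^{-1}\|<\delta$. The matrix called $K$ in [14] is similar to ours, so the numerical range hypothesis made there implies that $\eta_k\to0$ geometrically. This gives [14, Thm. 4.5], without the assumption that $\mathcal V$ is a simple invariant subspace of $G(\mathcal V)$. In case 2, the criterion is met at every outer step if $\gamma^k\|A^{-1}\|\le\delta$.

The relations (3.1) contain more information than the norm bound (3.2): they yield an exact linear recurrence for the error.

**LEMMA 3.3.** *Assume (3.1), and put $\mathcal Z=A\mathcal X$ and $\mathcal Z^+=\mathcal R(AY)$. If $\mathcal R(U+W)\subset\mathcal Z$, then $\mathcal R(U+W^+)\subset\mathcal Z^+$, where*

$$W^+=A^{-1}W\Lambda+F(W-A^{-1}W\Lambda).\tag{3.3}$$

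*In particular this holds with $V,L$ in place of $U,\Lambda$.*

*Proof.* The columns of $(I-F)A^{-1}(U+W)\Lambda=(I-F)(U+A^{-1}W\Lambda)$ lie in $\mathcal Z^+$. Since $F\mathcal Z=0$, we have $FU=-FW$, so this matrix is $U+W^+$. $\square$

## 4. Convergence analysis of Algorithm 1

Throughout this section $|\lambda_p|<|\lambda_{p+1}|$, and either tuning rule may be used. For $j\le p$ and $\eta\ge0$, put $\Phi_j=\lambda_jT^{-1}$ and

$$\Sigma_j(\eta)=\{z\in\mathbb C:\ \|(zI-\Phi_j)w\|\le\eta\|(I-\Phi_j)w\|\text{ for some }w\ne0\}.$$

This compact set contains the eigenvalues of $\Phi_j$. Any other point $z$ belongs to it exactly when $\eta\|(I-\Phi_j)(zI-\Phi_j)^{-1}\|\ge1$. Define

$$\rho_q(\eta)=\max\{|z|:\ z\in\Sigma_1(\eta)\cup\dots\cup\Sigma_q(\eta)\}.$$

As $\eta\downarrow0$, this decreases to $|\lambda_q/\lambda_{p+1}|$, the factor for exact solves.

**LEMMA 4.1.** *We have $H\ge1$. If $\eta H<1$ then $\rho_p(\eta)<1$, and if $\eta H>1$ then $\rho_p(\eta)>1$.*

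*Proof.* Taking $\zeta=\lambda_j$ in (1.2) gives $H\ge1$. The function

$$(I-\Phi_j)(zI-\Phi_j)^{-1}=z^{-1}(T-\lambda_jI)\big(T-(\lambda_j/z)I\big)^{-1}$$

is analytic on $|z|\ge1$ and vanishes at infinity. The maximum of its norm over $|z|=1$ and $j\le p$ is $H$. The first implication follows from the maximum principle, and the second from continuity. $\square$

### 4.1. A sufficient number of inner iterations

The following lemma is a standard small gain argument; compare [11].

**LEMMA 4.2.** *If $\theta>\max\{|z|:z\in\Sigma_j(\eta)\}$, then there is a norm $|\cdot|_j$ on $\mathbb C^{n-p}$ in which every matrix $\Phi_j+E(I-\Phi_j)$ with $\|E\|\le\eta$ has norm at most $\theta$.*

*Proof.* Write $\Phi=\Phi_j$ and $D=I-\Phi$, and let $b=\max_{|z|=\theta}\|D(zI-\Phi)^{-1}\|$. Then $\eta b<1$, and the spectral radius of $\Phi$ is less than $\theta$.

Consider any sequence $s_{i+1}=\Phi s_i+E_iDs_i$ with $\|E_i\|\le\eta$, and put $a_m=(\sum_{i=0}^m\theta^{-2i}\|Ds_i\|^2)^{1/2}$. We have

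$$Ds_i=D\Phi^is_0+\sum_{l<i}D\Phi^{i-l-1}E_lDs_l.$$

The Parseval bound of Section 2.1 gives $a_m\le C\|s_0\|+\eta b\,a_m$. Since $D$ is nonsingular, $\|s_i\|\le C'\theta^i\|s_0\|$, with $C'$ independent of $i$ and of the $E_l$. Define $|s_0|_j$ as the supremum of $\theta^{-i}\|s_i\|$ over all $i\ge0$ and all such sequences. This norm has the stated property. $\square$

**THEOREM 4.3.** *Assume that $\mathbf P(\mathcal V)$ is nonsingular and $\eta_kH<1$. Then $\mathcal V$ is asymptotically stable for Algorithm 1. For every $\rho>\rho_q(\eta_k)$ there is a constant $C$ such that, for all $\mathcal X_0$ sufficiently near $\mathcal V$,*

$$\sin\angle(\mathcal U,\mathcal X_i)\le C\rho^i\sin\angle(\mathcal U,\mathcal X_0),\qquad i\ge0.$$

*Proof.* Put $\eta=\eta_k$, so that $\eta<1$. For $\mathcal X$ near $\mathcal V$, write $A\mathcal X=\mathcal R(V+V_\perp S)$. By Corollary 3.2, the step is well defined and $\|F\|\le\eta+o(1)$ as $S\to0$.

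Write $A^{-1}V_\perp=VQ+V_\perp T^{-1}$, and apply Lemma 3.3 to $V,L$ with $W=V_\perp S$. Using $FV=-FV_\perp S$, we obtain

$$W^+=(VQ+V_\perp T^{-1})SL+FV_\perp(S-T^{-1}SL+SQSL).$$

Thus $\mathcal Z^+=\mathcal R(V+V_\perp S^+)$, where $S^+=V_\perp^*W^+(I+V^*W^+)^{-1}=O(\|S\|)$. Equivalently, $S^+=(V_\perp^*-S^+V^*)W^+$. With $\widetilde E=(V_\perp^*-S^+V^*)FV_\perp$, this reads

$$S^+=T^{-1}SL+\widetilde E(S-T^{-1}SL)+(\widetilde ES-S^+)Q\,SL.$$

Since $\|\widetilde E\|\le\eta+o(1)$, we may write

$$S^+=T^{-1}SL+E(S-T^{-1}SL)+D_1S+D_2SL,\qquad\|E\|\le\eta,\quad D_1,D_2=o(1).\tag{4.1}$$

All the unknown matrices in (4.1) act from the left, and $L$ is upper triangular. So the $j$th column of $S^+$ equals $(\Phi_j+E(I-\Phi_j)+o(1))s_j$ plus a combination of $s_1,\dots,s_{j-1}$ with bounded matrix coefficients.

By Lemma 4.1 we can choose $\theta_j<1$ as in Lemma 4.2, with $\theta_j<\rho$ for $j\le q$. Then

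$$|s_j^+|_j\le(\theta_j+o(1))|s_j|_j+C_1\sum_{l<j}|s_l|_l.$$

For $0<\omega<1$ put $[S]_m=\sum_{j\le m}\omega^j|s_j|_j$. Summation gives

$$[S^+]_m\le\Big(\max_{j\le m}\theta_j+\frac{C_1\omega}{1-\omega}+o(1)\Big)[S]_m.$$

Choose $\omega$, and then a ball $[S]_p\le\epsilon$, so small that this factor is at most a constant less than $1$ for $m=p$, and at most $\rho$ for $m=q$. The ball is invariant, $\mathcal V$ is asymptotically stable, and $[S_i]_q\le\rho^i[S_0]_q$.

Finally, $A\mathcal X$ is the null space of $V_\perp^*-SV^*$. Hence

$$\sin\angle(\mathcal U,A\mathcal X)=\|(I+SS^*)^{-1/2}(s_1,\dots,s_q)\|,$$

which on the ball is bounded above and below by multiples of $[S]_q$. Because $A\mathcal U=\mathcal U$, it differs from $\sin\angle(\mathcal U,\mathcal X)$ by a factor of at most $\|A\|\|A^{-1}\|$. $\square$

### 4.2. A necessary number of inner iterations

The proof of Theorem 4.3 allows for arbitrary errors $E$, whereas block-GMRES minimizes its residual. We now show that one fixed preconditioner can nevertheless make it produce nearly the worst error. For $0<\gamma<1$, set

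$$c_1=1,\qquad c_k=(1-\gamma)^2\quad(k\ge2).$$

We need two lemmas.

**LEMMA 4.4.** *Let $d\ge k+1$, and let $r,e\in\mathbb C^d$ satisfy $r\ne0$ and $\|e\|\le c_k\gamma^k\|r\|$. There is a matrix $N$ with $\|N\|\le\gamma$ and $N^kr=e$, such that the vectors $(N^l-N^{l+1})r$, $1\le l<k$, are linearly independent and orthogonal to $e$.*

*Proof.* Assume $\|r\|=1$. For $k=1$ take $N=er^*$.

For $k\ge2$, choose orthonormal vectors $f_1,\dots,f_{k-1}$ orthogonal to $r$ and $e$, and put

$$\alpha_l=\big((1-\gamma)\gamma^{2l}(1-\gamma^{k-l})\big)^{1/2},\qquad1\le l\le k,$$

so that $\alpha_k=0$. Let $r_0=r$, $r_l=e+\alpha_lf_l$ for $1\le l<k$, and $r_k=e$. The vectors $r_0,\dots,r_{k-1}$ are linearly independent. Define $Nr_l=r_{l+1}$ on them, and $N=0$ on their orthogonal complement. All the assertions except the norm bound are immediate.

Let $x=\sum_{l=0}^{k-1}\xi_lr_l$, $\sigma=\sum_{l=0}^{k-1}\xi_l$ and $\sigma'=\sigma-\xi_0$. Then

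$$\|Nx\|^2=|\sigma|^2\|e\|^2+\sum_{l=0}^{k-1}\alpha_{l+1}^2|\xi_l|^2,\qquad\|x\|^2=\|\xi_0r+\sigma'e\|^2+\sum_{l=1}^{k-1}\alpha_l^2|\xi_l|^2.$$

We use the inequality $\|\xi_0r+\sigma'e\|^2\ge(1-\gamma)|\xi_0|^2-\gamma^{-1}(1-\gamma)|\sigma'|^2\|e\|^2$ and the identities

$$\gamma^2(1-\gamma)-\alpha_1^2=(1-\gamma)\gamma^{k+1},\qquad\gamma^2\alpha_l^2-\alpha_{l+1}^2=(1-\gamma)^2\gamma^{k+l+1}.$$

With $\Theta=(1-\gamma)^2\sum_{l=0}^{k-1}\gamma^{k+l+1}|\xi_l|^2$, they give

$$\gamma^2\|x\|^2-\|Nx\|^2\ge\Theta-\|e\|^2\big(|\sigma|^2+\gamma|\sigma'|^2\big).$$

By the Cauchy–Schwarz inequality, both $|\sigma|^2$ and $|\sigma'|^2$ are at most $(1-\gamma)^{-3}\gamma^{-2k}\Theta$. The subtracted term is therefore at most $(1-\gamma)(1+\gamma)\Theta\le\Theta$. Hence $\|N\|\le\gamma$. $\square$

The outer iteration need not be differentiable at $\mathcal V$, so we cannot simply linearize it. The next lemma takes the place of linearization.

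**LEMMA 4.5.** *Let $\varphi$ be a $C^2$ map, in the real sense, from a neighbourhood of $w\in\mathbb C^d\setminus\{0\}$ to $\mathbb C^d$, with $\varphi(w)=zw$ and $|z|\ne0,1$. Let $f$ be defined and continuous at the points $t(w+y)$, for all small $t\in\mathbb C\setminus\{0\}$ and small $y\in\mathbb C^d$, and suppose that*

$$f(t(w+y))=t\varphi(w+y)+O(|t|^2)$$

*uniformly in $y$. Then, for some $i_0$, the recurrence $s_{i+1}=f(s_i)$ has a solution $s_i=z^i(w+y_i)$ with $y_i\to0$ as $|i|\to\infty$. It is defined for $i\ge i_0$ if $|z|<1$, and for $i\le-i_0$ if $|z|>1$.*

*Proof.* Let $\mathcal I$ be the index set in the statement. In terms of $y_i$ the recurrence is

$$y_{i+1}=By_i+g_i(y_i),\qquad\|g_i(y)\|\le C(\|y\|^2+|z|^i),$$

where $B=z^{-1}D\varphi(w)$ is real linear and each $g_i$ is continuous. Choose $\beta$ strictly between $1$ and $|z|$, and different from the moduli of the eigenvalues of $B$. Let $\mathcal G$ be given by (2.4).

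Both $\beta^l$ and $(|z|/\beta)^l$ tend to zero uniformly on $\mathcal I$ as $i_0\to\infty$. If $\|y_l\|\le\beta^l$, it follows that $\|g_l(y_l)\|\le\epsilon\beta^l$, with $\epsilon$ as small as we wish. For large $i_0$, the map

$$(y_i)_{i\in\mathcal I}\longmapsto\Big(\sum_{l\in\mathcal I}\mathcal G_{i-l-1}g_l(y_l)\Big)_{i\in\mathcal I}$$

therefore sends the set $\{(y_i):\|y_i\|\le\beta^i\text{ for all }i\in\mathcal I\}$ into itself. This set is convex and compact in the product topology, and the map is continuous by dominated convergence. The Schauder–Tychonoff theorem provides a fixed point, which solves the recurrence. $\square$

**THEOREM 4.6.** *Let $0<\gamma<1$ and $1\le k<n-p$. Assume that none of $\lambda_1,\dots,\lambda_q$ occurs among $\lambda_{q+1},\dots,\lambda_p$, and put $\rho=\rho_q(c_k\gamma^k)$. There is a $\gamma$-accurate preconditioner $P$, which also satisfies $\|I-AP^{-1}\|\le\gamma$, with the following properties.*

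1. *If $\rho<1$, there are subspaces $\mathcal X_0$ arbitrarily near $\mathcal V$ whose iterates converge to $\mathcal V$ and satisfy $\sin\angle(\mathcal U,\mathcal X_i)\ge c\rho^i$ for some $c>0$.*
2. *If $\rho>1$, then $\mathcal V$ is unstable for Algorithm 1.*

*Proof.* Choose $j\le q$ and $z\in\Sigma_j(c_k\gamma^k)$ with $|z|=\rho$. Let $w$ be a corresponding vector in the definition of $\Sigma_j$, and write $\Phi=\Phi_j$. Apply Lemma 4.4 to

$$r=(I-\Phi)w,\qquad e=(zI-\Phi)w,$$

and set $M=V_\perp NV_\perp^*$ and $P=(I-M)^{-1}A$. Then $AP^{-1}=I-M$ and $PV=AV$. Under both rules $\mathbf P(\mathcal V)=P$ and $K=I-N$, so $P$ is $\gamma$-accurate.

For $u$ near $r$, let $\Gamma(u)$ be the orthogonal projection of $N^ku$ onto the orthogonal complement of the vectors $(N^l-N^{l+1})u$, $1\le l<k$. By Lemma 4.4, $\Gamma$ is smooth near $r$ and $\Gamma(r)=e$. Thus

$$\varphi(s)=\Phi s+\Gamma((I-\Phi)s)$$

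is smooth near $w$, and $\varphi(w)=zw$. We show that $\varphi$ is the leading part of the outer iteration on a suitable family of subspaces.

By reordering the Schur form of $L$, write $\mathcal V=\mathcal V'\oplus\operatorname{span}(v)$. Here $\mathcal V'$ is invariant, $v$ is a unit vector orthogonal to $\mathcal V'$, and $Av-\lambda_jv\in\mathcal V'$. For small $s\in\mathbb C^{n-p}$, define

$$\mathcal Z(s)=\mathcal V'+\operatorname{span}(v+V_\perp s),\qquad\mathcal X(s)=A^{-1}\mathcal Z(s)=\mathcal V'+\operatorname{span}(x),$$

where $x=(1+\tau)v+V_\perp\Phi s$ and $\tau=\lambda_jv^*A^{-1}V_\perp s$.

Take $s=t(w+y)$ with $t\ne0$ and $y$ small, and put $u=(I-\Phi)(w+y)$. The matrix $M_s=I-G(\mathcal X(s))$ equals $M+O(|t|)$ and annihilates $\mathcal Z(s)$. Since

$$x-(1+\tau)(v+V_\perp s)=-tV_\perp u+O(|t|^2),$$

we have

$$M_s^lx=-tV_\perp N^lu+O(|t|^2),\qquad1\le l\le k.\tag{4.2}$$

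The matrix $G=I-M_s$ is the identity on $\mathcal V'$. Consequently $G\mathcal K$ is spanned by $\mathcal V'$, the vector $x-M_sx=v+O(|t|)$, and the vectors

$$t^{-1}(M_s^l-M_s^{l+1})x=-V_\perp(N^l-N^{l+1})u+O(|t|),\qquad1\le l<k.$$

For small $y$ the leading terms are uniformly linearly independent. So $\Pi_{G\mathcal K}$ is continuous in $s$, and differs by $O(|t|)$ from the orthogonal projector onto the span of $\mathcal V'$ and these leading terms. As $x-M_s^kx\in G\mathcal K$, (4.2) gives

$$(I-\Pi_{G\mathcal K})x=(I-\Pi_{G\mathcal K})M_s^kx=-tV_\perp\Gamma(u)+O(|t|^2).$$

By (2.3), the next iterate $\mathcal X^+$ satisfies $A\mathcal X^+=\mathcal V'+\operatorname{span}(\Pi_{G\mathcal K}x)$, and

$$\Pi_{G\mathcal K}x=(1+\tau)v+tV_\perp\varphi(w+y)+O(|t|^2).$$

Therefore $\mathcal X^+=\mathcal X(f(s))$, where $f$ satisfies the hypotheses of Lemma 4.5. For $\rho\ne1$ we obtain iterates $\mathcal X(s_i)$ with $s_i=z^i(w+o(1))$.

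If $\rho>1$, these iterates tend to $\mathcal V$ as $i\to-\infty$. Thus the fixed subspace $\mathcal X(s_{-i_0})\ne\mathcal V$ is reached from points arbitrarily near $\mathcal V$, which proves 2.

If $\rho<1$, they tend to $\mathcal V$ as $i\to\infty$. We have $\mathcal U\not\subset\mathcal V'$, since otherwise $\lambda_j$ would be an eigenvalue of the map induced by $A$ on $\mathcal V/\mathcal U$. Hence some vector in $\mathcal U$ has a nonzero component along $v$, and its distance from $\mathcal X(s)$ is at least a positive multiple of $\|\Phi s\|$. Starting from any sufficiently late iterate proves 1. $\square$

We can now state the main result. Let $\rho^{\rm worst}_q(k,\gamma)$ be the supremum of $\limsup_{i\to\infty}\sin\angle(\mathcal U,\mathcal X_i)^{1/i}$ over all $\gamma$-accurate preconditioners and all sequences of iterates that converge to $\mathcal V$.

**THEOREM 4.7.** *Let $A$ be nonsingular with $|\lambda_p|<|\lambda_{p+1}|$, let $0<\gamma<1$, and let $H$ be given by (1.2). Consider Algorithm 1 with rule (2.1) or (2.2).*

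1. *If $\gamma^kH<1$, then $\mathcal V$ is asymptotically stable for every $\gamma$-accurate preconditioner, and $\rho_q^{\rm worst}(k,\gamma)\le\rho_q(\gamma^k)<1$.*
2. *If $c_k\gamma^kH>1$ and $k<n-p$, then $\mathcal V$ is unstable for some $\gamma$-accurate preconditioner.*
3. *If $\gamma^kH<1$, $k<n-p$, and none of $\lambda_1,\dots,\lambda_q$ occurs among $\lambda_{q+1},\dots,\lambda_p$, then*

$$\rho_q(c_k\gamma^k)\le\rho_q^{\rm worst}(k,\gamma)\le\rho_q(\gamma^k).$$

*Proof.* Part 1 follows from Theorem 4.3, Lemma 4.1 and $\eta_k\le\gamma^k$. Part 2 follows from Lemma 4.1 and Theorem 4.6 with $q=p$. Part 3 follows from part 1 and Theorem 4.6. $\square$

This proves (1.3). The undecided values $k<n-p$ lie in an interval of length $2\log(1-\gamma)/\log\gamma$, which is less than $1$ for $\gamma\le0.38$. For $k=1$, part 3 gives the worst-case factor exactly.

Neither $H$ nor $\rho_q$ depends on $T_{12}$ or on the off-diagonal part of $L$. These affect only the constants and the size of the neighbourhood in Theorem 4.3. The lower bound is a worst case over complex preconditioners, and a particular $P$ may need fewer iterations.

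## 5. Distant starting subspaces

We now drop the assumptions that $\mathcal X_0$ is near $\mathcal V$ and that $|\lambda_p|<|\lambda_{p+1}|$. The conditions in this section are sufficient, and we do not claim that they are sharp.

Assume only that $|\lambda_q|<|\lambda_{p+1}|$. Choose $\nu$ strictly between these numbers so that no eigenvalue has modulus $\nu$. Let $\mathcal P$ be the spectral projector for the $m$ eigenvalues of modulus less than $\nu$, so that $q\le m\le p$. Put

$$h=\max_{|\zeta|=\nu}\|A(A-\zeta I)^{-1}\|,\qquad\mu=2\nu\|A^{-1}\|>2,\qquad B=\nu A^{-1}.$$

Then $\|(zI-B)^{-1}\|\le h$ for $|z|=1$. We use (2.4) with $\beta=1$, and note that $1\le\|I-\mathcal P\|=\|\mathcal G_0\|\le h$.

For a subspace $\mathcal Z$, let $t(\mathcal Z)$ be the least norm of a linear map $J:\mathcal R(\mathcal P)\to\mathcal R(I-\mathcal P)$ such that $v+Jv\in\mathcal Z$ for all $v\in\mathcal R(\mathcal P)$. The number $t(A\mathcal X_0)$ is finite exactly when $\mathcal PX_0$ has rank $m$, which is the usual nondegeneracy condition for exact subspace iteration.

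**THEOREM 5.1.** *Let $t_0=t(A\mathcal X_0)<\infty$. Assume that every outer step satisfies (3.1) with $\|F_i\|\le\eta$, where*

$$2\eta\mu h(1+ht_0)\le1.\tag{5.1}$$

*Then*

$$\sin\angle(\mathcal U,\mathcal X_i)\le\mu ht_0\,\frac{\|\Lambda^{i+1}\|}{\nu^{i+1}},\qquad i\ge0.$$

*This applies with $\eta=\gamma^k$ to Algorithm 1 with rule (2.2), if $\|I-AP^{-1}\|\le\gamma<1$ and (5.1) holds.*

*Proof.* Condition (5.1) gives $\eta<1$, so the iterates are well defined. We regard the resulting matrices $F_i$ as given. Let $J$ attain $t_0$.

Consider the Banach space of sequences $\Omega=(\Omega_i)_{i\ge0}$ of $n\times q$ matrices with finite norm

$$|||\Omega|||=\max_{\|c\|=1}\Big(\sum_i\|\Omega_ic\|^2\Big)^{1/2}.$$

Given $\Omega$, define $f_i=F_i(\nu\Omega_i\Lambda^{-1}-B\Omega_i)$. Since $\|\Lambda^{-1}\|\le\|A^{-1}\|$, we have $|||f|||\le\eta\mu|||\Omega|||$. The columns of $U$ and of $(\mathcal G*f)_0$ lie in $\mathcal R(\mathcal P)$, so we can define an affine map by

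$$(\mathcal T\Omega)_i=B^iJ\big(U+(\mathcal G*f)_0\big)+(\mathcal G*f)_i.$$

Convolution with $\mathcal G$ has norm at most $h$. If the columns of a matrix $\xi$ lie in $\mathcal R(I-\mathcal P)$, then $B^i\xi=\mathcal G_i\xi$ is the convolution of $\mathcal G$ with a sequence having the single nonzero term $\xi$. Its norm is therefore at most $h\|\xi\|$.

It follows that $|||\mathcal T0|||\le ht_0$, and that $\mathcal T$ has Lipschitz constant at most $\eta\mu h(1+ht_0)\le1/2$. So $\mathcal T$ has a fixed point $\Omega$ with $|||\Omega|||\le2ht_0$. It satisfies

$$\Omega_{i+1}=B\Omega_i+f_i,\qquad U+\Omega_0=(I+J)\big(U+(\mathcal G*f)_0\big).$$

The first equation says that $W_i=\nu^{-i}\Omega_i\Lambda^i$ obeys (3.3). The second says that $\mathcal R(U+W_0)\subset A\mathcal X_0$. By Lemma 3.3, $\mathcal R(U+W_i)\subset A\mathcal X_i$ for every $i$. Hence the columns of $A^{-1}(U+W_i)\Lambda=U+A^{-1}W_i\Lambda$ lie in $\mathcal X_i$, and

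$$\sin\angle(\mathcal U,\mathcal X_i)\le\|A^{-1}W_i\Lambda\|\le2ht_0\|A^{-1}\|\,\nu^{-i}\|\Lambda^{i+1}\|.$$

The last assertion follows from Corollary 3.2. $\square$

The number of inner iterations required by (5.1) grows like $\log t_0$, and for a random start $t_0$ typically grows with $n$. This dependence can be removed by changing the inner solver during an initial phase.

**THEOREM 5.2.** *Let $\|I-AP^{-1}\|\le\gamma<1$, $8\mu h^2\gamma^k\le1$ and $0<\varepsilon<1$. Let $\mathcal X_0$ be the range of an $n\times p$ standard complex Gaussian matrix. For the first*

$$i_0\ge1+2h\log(128h^3n^2/\varepsilon)$$

*outer steps, solve (1.1) by $k$ untuned Richardson iterations, $Y_i=P^{-1}\sum_{l<k}(I-AP^{-1})^lX_i$. Afterwards use Algorithm 1 with rule (2.2) and the same $k$. With probability at least $1-\varepsilon$,*

$$\sin\angle(\mathcal U,\mathcal X_{i_0+i})\le\mu h\,\frac{\|\Lambda^{i+1}\|}{\nu^{i+1}}\qquad\text{for all }i\ge0.$$

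*Proof.* Condition (5.1) holds with $\eta=\gamma^k$ whenever $t_0\le1$. It therefore suffices to show that $t(A\mathcal X_{i_0})\le1$ with the stated probability.

Put $F=(I-AP^{-1})^k$, $\widehat B=(I-F)B$ and $l=i_0-1$. These matrices do not depend on $\mathcal X_0$, and

$$A\mathcal X_{i_0}=\widehat B^l(I-F)\mathcal X_0,\qquad\|\widehat B-B\|\le\frac1{16h^2},\qquad\|F\|\le\frac1{16}.$$

With $a=1/(4h)$, a Neumann series gives $\|(zI-\widehat B)^{-1}\|\le2h$ for $1-a\le|z|\le1+a$. Let $\widehat{\mathcal P}$ and $\widehat{\mathcal G}$ be the projector and Green's function of $\widehat B$ for the unit circle. The resolvent identity gives $\|\widehat{\mathcal P}-\mathcal P\|\le1/8$, so $\widehat{\mathcal P}$ has rank $m$. Moving the contour in (2.4) gives $\|I-\widehat{\mathcal P}\|\le2h$ and

$$\|\widehat{\mathcal G}_l\|\,\|\widehat{\mathcal G}_{-l}\|\le4h^2(1-a)^{l+1}(1+a)^{1-l}\le4h^2e^{-l/(2h)}.\tag{5.2}$$

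Let $\Xi$ consist of the first $m$ columns of the Gaussian matrix, and put $Z=(I-F)\Xi$. The $m$ nonzero singular values of $\widehat{\mathcal P}(I-F)$ are at least $15/16$. By unitary invariance, $\sigma_{\min}(\widehat{\mathcal P}Z)\ge\frac{15}{16}\sigma_{\min}(\Xi')$ for an $m\times m$ standard complex Gaussian matrix $\Xi'$.

The squared distance of each column of $\Xi'$ from the span of the others is exponentially distributed with mean $1$, and $m\,\sigma_{\min}(\Xi')^2$ is at least the smallest of these squared distances. Thus $\sigma_{\min}(\Xi')^2\ge\varepsilon/(2m^2)$, except with probability at most $\varepsilon/2$. By Markov's inequality, $\|\Xi\|^2\le2nm/\varepsilon$, except with probability at most $\varepsilon/2$.

Outside these two events $Z$ has rank $m$, and

$$\|(I-\widehat{\mathcal P})Zc\|\le8hn^2\varepsilon^{-1}\|\widehat{\mathcal P}Zc\|\qquad\text{for all }c\in\mathbb C^m.$$

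By (5.2) and the choice of $i_0$, every $y\in\mathcal R(\widehat B^lZ)$ satisfies $\|(I-\widehat{\mathcal P})y\|\le\frac14\|\widehat{\mathcal P}y\|$. Hence

$$\|(I-\mathcal P)y\|\le\big(\tfrac13+\tfrac18\big)\|y\|\le\tfrac12\|y\|,$$

and so $\|(I-\mathcal P)y\|\le\|\mathcal Py\|$. The $m$-dimensional subspace $\mathcal R(\widehat B^lZ)\subset A\mathcal X_{i_0}$ is therefore the graph of a map $J$ with $\|J\|\le1$. $\square$

The number $k$ in Theorem 5.2 depends only on $\gamma$, $\mu$ and $h$. For instance, suppose that $A$ has an eigenvector matrix of condition number $\kappa$, and let $0<\epsilon<1-|\lambda_q/\lambda_{p+1}|$. At most $p-q$ eigenvalue moduli lie in the open interval $((1-\epsilon)|\lambda_{p+1}|,|\lambda_{p+1}|)$. The midpoint $\nu$ of the longest resulting subinterval gives

$$h\le\kappa\Big(1+\frac{2(p-q+1)}{\epsilon}\Big),\qquad\mu\le2\kappa\Big|\frac{\lambda_{p+1}}{\lambda_1}\Big|.$$

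The convergence factor is then at most $|\lambda_q|/((1-\epsilon)|\lambda_{p+1}|)$, and $k$ depends neither on $n$ nor on any gap between consecutive eigenvalues.

## 6. Examples

We evaluate the quantities of Theorem 4.7 in two cases.

**Example 1.** Let $T$ be normal, with $L$ and $T_{12}$ arbitrary. Each $\Sigma_j(\eta)$ is a union of discs, and

$$\rho_q(\eta)=\max_{j\le q,\ l>p}\frac{|\lambda_j|+\eta|\lambda_l-\lambda_j|}{|\lambda_l|},\qquad H=\max_{j\le p<l}\frac{|\lambda_l-\lambda_j|}{|\lambda_l|-|\lambda_j|}.$$

If all eigenvalues are positive, then $H=1$. One inner iteration then suffices for every $\gamma<1$, however small the gap. In this case $\rho_q(\eta)=\eta+(1-\eta)\lambda_q/\lambda_{p+1}$, which has the form known from the Hermitian positive definite theory [12].

If instead $\lambda_{p+1}=-(1+g)\lambda_p$ with $g>0$, then $H=(2+g)/g$. For large $n$ the required number of inner iterations is $\log(1/g)/\log(1/\gamma)+O_\gamma(1)$ as $g\to0$.

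**Example 2.** Let $p=1$, $\lambda_1=1$, $T_{12}=0$, and

$$T=\begin{pmatrix}2&\omega\\0&2\end{pmatrix}\oplus2I,\qquad\omega>0.$$

For $|\zeta|=1$, the diagonal entries of $(T-I)(T-\zeta I)^{-1}$ have modulus at most $1$. Its only off-diagonal entry has modulus $\omega d/(1+2d^2)$, where $d=|\zeta-1|$. Hence

$$\omega/\sqrt8\le H\le1+\omega/\sqrt8.$$

The wanted eigenvalue is perfectly conditioned, and the spectrum does not depend on $\omega$. Nevertheless, for large $n$ and $\omega$, the number of inner iterations needed in the worst case is $\log\omega/\log(1/\gamma)+O_\gamma(1)$. For $\omega\ge4$ we have $\|T^{-1}\|\|L\|>1$, so the linear convergence statement of [14, Thm. 3.1] does not apply to this matrix, whereas Theorem 4.7 does.
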